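# Worst-Case Overshoot of Continuation Method for Suboptimal Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter determines how much the continuation method for unconstrained model predictive control (MPC) must amplify an initial error in the input sequence, even when its virtual dynamics is tailored to the problem. If the eigenvalues of the Hessian lie in a positive interval with endpoint ratio $\chi$, the worst-case overshoot on compact sets of initial conditions is exactly $(\chi+1)^2/(4\sqrt{\chi}(\chi-1))$ for $\chi>3+2\sqrt2$, and $1$ otherwise. We then consider any controllable linear plant with an invertible Euler model and a positive definite quadratic stage cost. Over small perturbations of the Riccati terminal cost, we find the exact worst-case order, in the horizon, of the global overshoot of the state and input. It is exponential when the spectral radii of the open-loop and optimal closed-loop models have product greater than one. For the same problems, we find the best possible order of the condition number of a contraction metric.

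## I. INTRODUCTION

Model predictive control (MPC) is often run with an input sequence that is not yet optimal. The continuation method [1] corrects this sequence online by making the gradient of the cost follow a stable differential equation, called the virtual dynamics.

Shima, Ito, and Miyano [2] observed that the resulting closed loop is hierarchical, because the virtual dynamics does not depend on the plant state. They built a contraction metric on this structure. Under their matrix inequalities, any contracting virtual dynamics with an equilibrium at zero brings the closed loop to the optimally controlled trajectory. Their analysis leaves open how far the closed loop first moves away from that trajectory, and whether a better metric or a better virtual dynamics can reduce this overshoot.

This letter answers these questions with matching bounds in two settings.

1. When the Hessian has condition bound $\chi$, the worst-case overshoot on compact sets is an explicit constant $\Gamma(\chi)\sim\sqrt\chi/4$.
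2. For a linear-quadratic problem with a slightly perturbed terminal cost, the worst-case global overshoot of the state and input has order $1+\|C_h\|\|F^h\|$. Here $h$ is the horizon, $C_h$ is the $h$-step controllability matrix, and $F$ is the optimal closed-loop matrix. The best contraction metric has worst-case condition number of order $\|C_h\|^2$.

Linear virtual dynamics attains these bounds, the first in the high-gain limit. The difficulty lies in the lower bounds, since the virtual dynamics may be nonlinear, time-varying, arbitrarily fast, and designed with full knowledge of the problem. We construct two initial conditions with the same gradient and show that every path from this gradient to zero harms one of them. All our examples satisfy the contraction conditions of [2].

Section II recalls the continuation method and defines the overshoot. Section III states and proves the results. Section IV gives two explicit examples.

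### A. Related Work

The closest work is [2]. Studies [3], [4] establish stability and tracking bounds for related optimization dynamics with feedforward terms, and [5] bounds the finite-time cost of suboptimal control. The recent study [6] gives contraction conditions for regularized MPC that is solved to optimality. These results are guarantees for given algorithms.

Study [7] obtains minimax transient amplification for linear cascaded gradient iterations. It shows that a Newton step is optimal within a class of linear updates when the inner problem is quadratic. Our lower bounds come from nonquadratic costs. For a fixed quadratic cost, linear virtual dynamics shrinks the error monotonically.

Peaking in cascades is classical [8]. So are the ill-conditioning of condensed MPC for unstable plants and its treatment by prestabilization [9]. The factor $\|F^h\|$ above is an instance of the exponential decay of sensitivities [10]. We also use the Kantorovich inequality [11] and the idea of smooth convex interpolation [12].

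We know of no earlier lower bound that covers every virtual dynamics.

### B. Notation

$\|\cdot\|$ is the Euclidean or spectral norm, $\rho(\cdot)$ is the spectral radius, $\langle S\rangle:=S+S^\top$, and $[v;w]$ is a stacked vector. $D^+$ is the upper right derivative in time. All problem data are smooth.

In statements about linear plants, $a\lesssim b$ means $a\le Cb$. The constant $C$ may depend on the plant, the step size, the weights, and the perturbation size $\epsilon$. It does not depend on the horizon, the virtual dynamics, or the initial condition. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

## II. PRELIMINARIES

### A. Contraction Metrics [13]

A system $\dot s=\phi(s,t)$ is contracting with a uniformly positive definite metric $M(s,t)$ and rate $\gamma>0$ if every variation $\delta s$ along every trajectory satisfies
$$\tfrac{d}{dt}(\delta s^\top M\delta s)\le-\gamma\,\delta s^\top M\delta s .$$
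Put $\operatorname{cond}M:=\sup\lambda_{\max}(M)/\inf\lambda_{\min}(M)$. If the system is forward complete, any two trajectories then satisfy
$$\|s(t)-s'(t)\|\le\sqrt{\operatorname{cond}M}\,\exp(-\gamma t/2)\,\|s(0)-s'(0)\|. \tag{1}$$

### B. Continuation Method [1], [2]

The plant is $\dot x=f(x,u,t)$, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. A *plan* is a vector $U=[u^0;\dots;u^{h-1}]\in\mathbb R^{hm}$. The predicted states $x^0=x,x^1,\dots,x^h$ are computed by the Euler method with step $\Delta t$ at times $t^k=t+k\Delta t$. Define
$$V(U,x,t):=\Phi(x^h,t^h)+\sum_{k=0}^{h-1}\ell(x^k,u^k,t^k),\qquad \zeta:=\nabla_UV,\qquad H:=\nabla_U^2V .$$

**Assumption 1.** There are $\lambda>0$ and $\chi\ge1$ such that $\lambda I\preceq H\preceq\chi\lambda I$ everywhere. ◁

Under Assumption 1, $\zeta(\cdot,x,t)$ has a smooth inverse $\mathcal U(\cdot,x,t)$, and the optimal plan is $U^*(x,t)=\mathcal U(0,x,t)$. The continuation method applies $u=\Pi_0U:=u^0$ and updates $U$ so that $z=\zeta(U,x,t)$ obeys the virtual dynamics. The closed loop, with state $s=[x;U]$, is therefore
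$$\dot z=\eta(z,t),\qquad U=\mathcal U(z,x,t),\qquad \dot x=f(x,\Pi_0U,t). \tag{2}$$

**Definition 1.** A problem is *certified* if Assumption 1 holds, $\partial\zeta/\partial x$ and $\partial f/\partial u$ are bounded, and there are constants $P\succ0$ and $\beta>0$ such that
$$\Big\langle P\Big(\frac{\partial f}{\partial x}-\frac{\partial f}{\partial u}\Pi_0H^{-1}\frac{\partial\zeta}{\partial x}\Big)\Big\rangle+\beta P\preceq0\qquad\forall\,U,x,t. \tag{3}$$
◁

Suppose that a problem is certified and that $\dot z=\eta(z,t)$ is contracting with a metric $Q$. By [2, Theorem 1, Lemmas 1 and 3], the closed loop is then contracting, for some $\kappa>0$, with the metric
$$\delta s^\top M\delta s=\delta x^\top P\,\delta x+\kappa\,\delta z^\top Q\,\delta z,\qquad \delta z=\frac{\partial\zeta}{\partial s}\delta s. \tag{4}$$

### C. Problem Settings for Overshoot Analysis

**Definition 2.** A virtual dynamics $\eta$ is *admissible* if $\eta(0,t)=0$ and every solution of $\dot z=\eta(z,t)$ starting at $t=0$ exists for all $t\ge0$ and tends to zero. ◁

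Every contracting $\eta$ with $\eta(0,t)=0$ is admissible. The standard choice is $\eta_c(z,t):=-cz$ with $c>0$.

Let $e(t):=U(t)-U^*(x(t),t)$. Let $(x^*,u^*)$ be the optimally controlled trajectory with $x^*(0)=x(0)$. We study
$$\mathrm O_{\rm plan}(\eta,\mathcal S):=\sup_{s(0)\in\mathcal S}\ \sup_{t\ge0}\frac{\|e(t)\|}{\|e(0)\|},\qquad
\mathrm O_{\rm plant}(\eta):=\sup_{s(0)}\ \sup_{t\ge0}\frac{\|[x-x^*;\,u-u^*](t)\|}{\|e(0)\|}.$$
Initial conditions with $e(0)=0$ are excluded, and $t$ ranges over the interval of existence. Our goal is to find how small these quantities can be made when $\eta$ is chosen *after* the problem is known.

## III. MAIN RESULT

Subsection A expresses the overshoot in terms of $\chi$, and Subsection B in terms of the horizon. Subsections C and D contain the proofs.

### A. Overshoot and Conditioning

Define
$$\Gamma(\chi):=\begin{cases}1,&1\le\chi\le3+2\sqrt2,\\[1mm] \dfrac{(\chi+1)^2}{4\sqrt\chi\,(\chi-1)},&\chi>3+2\sqrt2.\end{cases}$$

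**Theorem 1.**

(i) Under Assumption 1, for every compact set $\mathcal S$,
$$\mathrm O_{\rm plan}(\eta_c,\mathcal S)\le\Gamma(\chi)+O(1/c)\qquad(c\to\infty).$$

(ii) For every $\chi\ge1$ and $\epsilon>0$, there are a time-invariant certified problem satisfying Assumption 1 with this $\chi$, and a set $\mathcal S$ of two initial conditions, such that
$$\mathrm O_{\rm plan}(\eta,\mathcal S)\ge\Gamma(\chi)-\epsilon\qquad\text{for every admissible }\eta .$$

Thus the supremum of $\inf_\eta\mathrm O_{\rm plan}(\eta,\mathcal S)$ over problems and compact sets equals $\Gamma(\chi)$. For comparison, the monotone decay of $\|z\|$ alone gives the bound $\chi$. The problem in (ii) has $h=1$, so its overshoot occurs in the applied input.

### B. Overshoot and Horizon

Theorem 1 does not tell us what happens to a fixed problem as $h$ grows, or whether an error late in the plan reaches the plant. We settle these points for the following class.

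**Assumption 2.** The plant is $\dot x=Ax+Bu$, with $(A,B)$ controllable. Its Euler model is $A_{\rm d}=I+\Delta tA$, $B_{\rm d}=\Delta tB$, with $A_{\rm d}$ invertible. The costs are
$$\ell=\tfrac12x^\top W_xx+\tfrac12u^\top W_uu,\qquad \Phi=\tfrac12x^\top Xx+\psi(x),\qquad \sup\|\nabla^2\psi\|\le\epsilon .$$
Here $W_x,W_u\succ0$, and $X$ is the stabilizing solution of the associated discrete-time algebraic Riccati equation. ◁

Define
$$G:=(W_u+B_{\rm d}^\top XB_{\rm d})^{-1}B_{\rm d}^\top XA_{\rm d},\qquad F:=A_{\rm d}-B_{\rm d}G,$$
$$C_h:=[A_{\rm d}^{h-1}B_{\rm d}\ \cdots\ B_{\rm d}],\qquad \Theta_h:=1+\|C_h\|\,\|F^h\| .$$

**Theorem 2.** Fix a plant, a step size, and weights as in Assumption 2. There is $\epsilon_0>0$ such that the following statements hold for each $\epsilon\in(0,\epsilon_0]$.

(i) For every $\psi$ allowed by Assumption 2 and every $h$, the problem is certified with $P$ and $\beta$ independent of $h$. Under $\eta_c$ with any $c>0$,
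$$\mathrm O_{\rm plant}(\eta_c)\lesssim\Theta_h,\qquad \sup_t\|x(t)-x^*(t)\|\lesssim\frac{\Theta_h}{1+c}\|e(0)\|. \tag{5}$$
For $c=1$, there is a contraction metric of the form (4) with $\operatorname{cond}M\lesssim\|C_h\|^2$.

(ii) There is one such $\psi$, independent of $h$ and vanishing near the origin, for which
$$\mathrm O_{\rm plant}(\eta)\gtrsim\Theta_h\qquad\text{for every }h\text{ and every admissible }\eta .$$
Moreover, every contraction metric of any of these closed loops, of the form (4) or not, satisfies $\operatorname{cond}M\gtrsim\|C_h\|^2$.

Controllability gives
$$\lim_{h\to\infty}(\|C_h\|\|F^h\|)^{1/h}=\max\{1,\rho(A_{\rm d})\}\,\rho(F).$$
Hence $\Theta_h$ is bounded if $\rho(A_{\rm d})\rho(F)<1$ and grows exponentially if $\rho(A_{\rm d})\rho(F)>1$. The two factors have a direct meaning. An error early in the plan is amplified by the open-loop model on its way to the terminal cost. Its effect then returns to $u^0$, attenuated at the slowest closed-loop rate.

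To defeat a virtual dynamics that knows $\psi$, the proof of (ii) uses an initial state that grows exponentially with $h$. In the following two situations, the zero initial state suffices. The optimal state and input are then identically zero.

**Corollary 1.** Let $\psi$ be the function constructed for Theorem 2(ii), and suppose $\rho(A_{\rm d})\rho(F)>1$. The following statements hold for all sufficiently large $h$.

(i) If the same admissible $\eta$ is used for the perturbations $\psi$ and $0$, then one of the two problems has a trajectory with $x(0)=0$, $\|U(0)\|\le1$, and $\sup_t\|[x;u]\|\gtrsim\Theta_h$.

(ii) For the perturbation $\psi$ and $\eta_c$ with any $c>0$, there is a trajectory with $x(0)=0$, $\|U(0)\|\le1$, and $\sup_t\|x\|\gtrsim\Theta_h/(1+c)$.

By (5) and Corollary 1(ii), a gain $c$ of order at least $\Theta_h$ is necessary and sufficient to bound the state excursion of this problem uniformly in $h$.

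### C. Proof of Theorem 1

Define $\alpha\in[0,\pi/2)$ by
$$\cos\alpha=\frac{2\sqrt\chi}{\chi+1},\qquad \sin\alpha=\frac{\chi-1}{\chi+1}.$$
Then $\chi>3+2\sqrt2$ is equivalent to $2\alpha>\pi/2$, and in that case $\Gamma(\chi)=1/\sin2\alpha$. Put $g_{x,t}(z):=\mathcal U(z,x,t)-\mathcal U(0,x,t)$, so that $e(t)=g_{x(t),t}(z(t))$.

**Lemma 1.** Under Assumption 1, $\|g_{x,t}(\sigma z)\|\le\Gamma(\chi)\|g_{x,t}(z)\|$ for all $x,t,z$ and $\sigma\in[0,1]$.

*Proof.* Let $z\ne0$. The Kantorovich inequality [11] states that a positive definite matrix $S$ with condition number at most $\chi$ satisfies $z^\top Sz\ge\cos\alpha\,\|z\|\|Sz\|$. Hence $\frac{d}{d\sigma}g_{x,t}(\sigma z)=H^{-1}z$ lies in the convex cone of half-angle $\alpha$ about $z$.

By integration, so do $v:=g_{x,t}(\sigma z)$ and $w:=g_{x,t}(z)-v$. Therefore
$$\|v+w\|^2\ge\|v\|^2+\|w\|^2+2\|v\|\|w\|\cos2\alpha .$$
The right-hand side is always at least $\|v\|^2\sin^22\alpha$. It is at least $\|v\|^2$ if $\cos2\alpha\ge0$. ∎

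*Proof of Theorem 1(i).* We have $z(t)=\exp(-ct)z(0)$ and $\lambda\|e\|\le\|z\|\le\chi\lambda\|e\|$. Thus $\|e(t)\|\le\|e(0)\|$ for $t\ge t_c:=(\log\chi)/c$.

For $t\le t_c$ and large $c$, all trajectories from $\mathcal S$ stay in one compact set, and $\|x(t)-x(0)\|=O(1/c)$. Since $g$ is smooth and $g_{x,t}(0)=0$,
$$\|g_{x(t),t}(z(t))-g_{x(0),0}(z(t))\|=O(1/c)\,\|z(0)\|=O(1/c)\,\|e(0)\|,$$
uniformly over $\mathcal S$. Lemma 1 applied to $g_{x(0),0}$ completes the proof. ∎

*Proof of Theorem 1(ii).* Take $h=1$, $m=2$, $\Phi=0$, and the plant
$$\dot\xi=-\xi,\qquad \dot w=-w+u,\qquad x=[\xi;w]\in\mathbb R^3 .$$
The cost $V=\ell$ will depend only on $(U,\xi)$. If $\Gamma(\chi)=1$, take $V=\|U\|^2/2$ and evaluate the overshoot at $t=0$. Assume from now on that $r:=-\cos2\alpha>0$.

*Step 1: two convex functions.* For $v\in\mathbb R^2$, write $\bar v:=(v_1,-v_2)$. Set
$$a:=(\sqrt\chi,\ \chi),\qquad b:=(\sqrt\chi,\ -1),\qquad p:=a+\chi b=(\sqrt\chi(\chi+1),\ 0).$$
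Then $a^\top b=0$ and $a^\top\bar b=\bar a^\top b=2\chi$. Also $a+b=(\chi+1)(\cos\alpha,\sin\alpha)$. Consequently,
$$U_0:=a+b+r(\bar a+\bar b)\quad\text{satisfies}\quad\|U_0\|=(\chi+1)/\Gamma(\chi). \tag{6}$$
Define
$$\pi_1(v):=\max\{0,\ b^\top v\},\qquad \pi_2(v):=\max\{\pi_1(v),\ (b+r\bar b)^\top(v-a)\}.$$
Let $\Psi_i(U):=\min_v\{\pi_i(v)+\frac12\|U-v\|^2\}$ be their Moreau envelopes. Each $\Psi_i$ is convex and has a bounded, $1$-Lipschitz gradient. Moreover, $\nabla\Psi_i(v+d)=d$ whenever $d\in\partial\pi_i(v)$ [14].

The zero piece of both functions is active at $v=0$. The piece $b^\top v$ of $\pi_1$ is active at $a+\sigma b$ for $\sigma\ge0$. All three pieces of $\pi_2$ vanish at $a$, and its two nonconstant pieces both equal $2r\chi$ at $a+r\bar a$. Hence
$$\begin{gathered}\nabla\Psi_i(0)=0,\qquad \nabla\Psi_1(a+\sigma b)=b\quad(\sigma\ge1),\\ \nabla\Psi_2(a+b)=b,\qquad\nabla\Psi_2(U_0)=b+r\bar b.\end{gathered} \tag{7}$$

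*Step 2: the cost.* Choose a smooth nondecreasing $\theta:\mathbb R\to[0,1]$ that is zero exactly on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. Put
$$\Psi(U,\xi):=\big(\theta(\xi)-\theta(\xi-1)\big)\Psi_1(U)+\theta(\xi-1)\Psi_2(U),$$
$$V^\circ(U,\xi):=\tfrac12\|U\|^2+(\chi-1)\big(\Psi(U,\xi)+\Psi(\bar U,-\xi)\big).$$
At most one of the last two terms is nonzero. Thus $V^\circ$ is $1$-strongly convex in $U$, with a $\chi$-Lipschitz gradient and minimizer $0$.

Let $\mathcal U^\circ(\cdot,\xi)$ be the inverse of this gradient. It satisfies $\mathcal U^\circ(z,-\xi)=\overline{\mathcal U^\circ(\bar z,\xi)}$. With $z_0:=(1+r)p$, equation (7) gives
$$\mathcal U^\circ(z_0,2)=U_0,\qquad\mathcal U^\circ(z_0,-2)=\bar U_0 .$$
For $\xi>0$, let $\sigma:=\chi-(\chi-1)\theta(\xi)\in[1,\chi)$. Since $\sigma=1$ whenever $\theta(\xi-1)>0$, equation (7) also gives
$$\mathcal U^\circ(p,\xi)=a+\sigma b=\big(\sqrt\chi(1+\sigma),\ \chi-\sigma\big). \tag{8}$$
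This vector has positive entries. Its norm is at least $\chi+1$, because $a\perp b$ and $\sigma\ge1$.

*Step 3: every path is bad for one of two states.* Let $z(t)$ be any continuous path with $z(0)=z_0$ and $z(t)\to0$. Put $\xi(t):=2\exp(-t)$ and $q(t):=\mathcal U^\circ(p,\xi(t))$. The continuous function
$$(z_1(t)-p_1)\,q_2(t)-|z_2(t)|\,q_1(t)$$
is positive at $t=0$ and negative once $z_1(t)<p_1$. At a zero of this function, $(z_1,|z_2|)=p+\tau q$ for some $\tau\ge0$.

Monotonicity of $\mathcal U^\circ(\cdot,\xi)$ yields $q^\top\mathcal U^\circ(p+\tau q,\xi)\ge\|q\|^2$. By (8) and the reflection symmetry, at this time
$$\max_\pm\|\mathcal U^\circ(z(t),\pm\xi(t))\|\ge\chi+1. \tag{9}$$

*Step 4: smoothing.* Let $V$ be the convolution of $V^\circ$ in $U$ with a smooth probability density supported in the ball of radius $\varrho$. Then $V$ is smooth, $I\preceq H\preceq\chi I$, and $\partial\zeta/\partial x$ is bounded. The matrix multiplying $P$ in (3) is block triangular, with diagonal blocks $-1$ and $-I_2$ and a bounded off-diagonal block. Hence (3) holds with $\beta=1$ and $P=\operatorname{diag}(P_{11},1,1)$ for large $P_{11}$.

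The gradients of $V$ and $V^\circ$ differ by at most $\chi\varrho$, and so do their inverses. Therefore $\|e-\mathcal U^\circ(z,\xi)\|\le2\chi\varrho$.

Let $\mathcal S$ consist of the two initial conditions with $\xi(0)=\pm2$, $w(0)=0$, and $z(0)=z_0$. For any admissible $\eta$, they share the same path $z(t)$. Equations (6) and (9) give
$$\mathrm O_{\rm plan}(\eta,\mathcal S)\ge\frac{\chi+1-2\chi\varrho}{(\chi+1)/\Gamma(\chi)+2\chi\varrho}.$$
Taking $\varrho$ small proves the claim. ∎

**Remark 1.** The loss $\Gamma(\chi)$ is caused by the hierarchical structure. Suppose the virtual dynamics may depend on the plant state, and take $\dot z=-cH(U,x,t)z$. Then $\|z(t)\|\le\exp(-c\lambda t)\|z(0)\|$, so only a time interval of length $O(1/c)$ matters. On this interval, $\dot e=-cz+O(\|z\|)$, while $e^\top z\ge\lambda\|e\|^2$. The overshoot on any compact set is therefore $1$ for large $c$. ◁

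### D. Proofs of Theorem 2 and Corollary 1

A linear change of the state coordinates affects only the constants, so we assume $X=I$. The Riccati equation becomes $I=W_x+G^\top W_uG+F^\top F$, whence $\|F\|<1$. The matrix $A_{\rm c}:=A-BG=(F-I)/\Delta t$ commutes with $F$ and satisfies
$$x^\top A_{\rm c}x\le-2\mu\|x\|^2,\qquad \mu:=(1-\|F\|)/(2\Delta t).$$
The matrix $F$ is invertible, because $A_{\rm d}=(I+B_{\rm d}W_u^{-1}B_{\rm d}^\top)F$. Note also that $\|C_h\|\ge\|B_{\rm d}\|>0$.

Let $Jx$ be the optimal plan and $H_0$ the Hessian for $\psi=0$. The blocks of $J$ are $-GF^k$, so $\|J\|\lesssim1$. Put
$$E:=U-Jx,\qquad y:=x^h=F^hx+C_hE,\qquad \tilde z:=H_0^{-1}z,$$
$$N:=H_0^{-1}C_h^\top,\qquad N_0:=\Pi_0N,\qquad Y:=C_hN .$$
Then $V=\frac12\|x\|^2+\frac12E^\top H_0E+\psi(y)$ and $\Pi_0E=u+Gx$. The closed loop satisfies
$$E=\tilde z-N\nabla\psi(y),\qquad y=F^hx+C_h\tilde z-Y\nabla\psi(y),\qquad \dot x=A_{\rm c}x+B\Pi_0E. \tag{10}$$

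**Lemma 2.** We have $0\preceq Y\preceq I$, $\|N\|\asymp1$, and $\|BN_0\|\asymp\|N_0\|\asymp\|F^h\|$.

*Proof.* Let $v^k:=u^k+Gx^k$ and $S:=W_u+B_{\rm d}^\top B_{\rm d}$. Completing squares gives $E^\top H_0E=\sum_k(v^k)^\top Sv^k$. Also $E=Tv$, where $T$ is block lower triangular, with identity diagonal blocks and $(k,i)$ block $-GF^{k-1-i}B_{\rm d}$ for $k>i$. Thus $\|T\|\lesssim1$ and
$$H_0^{-1}=T(I_h\otimes S^{-1})T^\top,\qquad C_hT=[F^{h-1}B_{\rm d}\ \cdots\ B_{\rm d}]. \tag{11}$$
It follows that $\|N\|\lesssim1$ and $N_0=S^{-1}(F^{h-1}B_{\rm d})^\top$.

Since $(F,B_{\rm d})$ is controllable,
$$\|F^{h-1}\|\lesssim\|F^{h-1}[B_{\rm d}\ \cdots\ F^{n-1}B_{\rm d}]\|\lesssim\|F^{h-1}B_{\rm d}\| .$$
Together with the invertibility of $F$, this gives $\|N_0\|\asymp\|F^h\|$. The matrix $B$ is injective on the range of $S^{-1}B^\top$, so $\|BN_0\|\asymp\|N_0\|$.

For $x=0$, the last stage cost is at least a fixed positive multiple of $\|x^h\|^2$. Hence $H_0\succeq(1+\vartheta)C_h^\top C_h$ for some $\vartheta>0$ independent of $h$, and $0\preceq Y\preceq(1+\vartheta)^{-1}I$. The last block row of $H_0N=C_h^\top$ shows that the last block of $N$ is $W_u^{-1}B_{\rm d}^\top(I-Y)$. Therefore $\|N\|\gtrsim1$. ∎

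Choose $\epsilon_0\le1/3$ such that $\frac32\epsilon_0\|B\|\|N_0\|\le\mu$ for all $h$. In the next lemma, $\delta$ denotes either the difference of two trajectories or a variation along one trajectory.

**Lemma 3.** Let $\epsilon\le\epsilon_0$ and $\omega:=\|\Pi_0\delta\tilde z\|+\|N_0\|\|C_h\delta\tilde z\|$. Then
$$\|\delta y\|\le\tfrac32\|F^h\delta x+C_h\delta\tilde z\|, \tag{12}$$
$$\|\Pi_0\delta E\|\le\omega+\frac{\mu}{\|B\|}\|\delta x\|,\qquad D^+\|\delta x\|\le-\mu\|\delta x\|+\|B\|\omega. \tag{13}$$
If $\delta z\equiv0$, then
$$\|\delta y(t)\|\le\tfrac32\|F^h\delta x(0)\|\qquad(t\ge0). \tag{14}$$

*Proof.* We have $\|\delta\nabla\psi\|\le\epsilon\|\delta y\|$. The second equation of (10), with $\|Y\|\le1$, gives (12). Substituting (12) into the other two equations gives (13).

If $\delta z\equiv0$, then $q:=F^h\delta x$ satisfies $\dot q=A_{\rm c}q-F^hBN_0\,\delta\nabla\psi$. By (12), the last term has norm at most $\mu\|q\|$. Thus $\|q\|$ is nonincreasing, and (14) follows from (12). ∎

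By (10) and (12), the equation for $x$ is globally Lipschitz. The closed loop is therefore forward complete for every admissible $\eta$.

*Proof of Theorem 2(i).* We have
$$H=H_0+C_h^\top\nabla^2\psi\,C_h\succeq I_h\otimes W_u+(1-\epsilon)C_h^\top C_h. \tag{15}$$
Both $H$ and $\partial\zeta/\partial x$ are bounded for each $h$. Applying (13) to variations with $\delta z=0$ gives (3) with $P=I$ and $\beta=2\mu$.

Now take $\eta_c$ and compare a trajectory with the optimal one from the same initial state. At $t=0$,
$$\delta\tilde z=e(0)+N\,\delta\nabla\psi,\qquad \|\delta\nabla\psi\|\le\epsilon\|C_he(0)\| .$$
Since $\delta\tilde z(t)=\exp(-ct)\delta\tilde z(0)$, we obtain
$$\omega(t)\le\exp(-ct)\big(\|e(0)\|+3\|N_0\|\|C_he(0)\|\big)\lesssim\exp(-ct)\,\Theta_h\|e(0)\|. \tag{16}$$
Integrating (13) and using $\delta u=\Pi_0\delta E-G\delta x$ gives (5).

For the metric, let $c=1$ and $\|E\|_*^2:=\|E\|^2+\|C_hE\|^2$. In (4), choose
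$$P=I,\qquad Q=H_0^{-1}(I+C_h^\top C_h)H_0^{-1}.$$
Then $\delta s^\top M\delta s=\|\delta x\|^2+\kappa\|\delta\tilde z\|_*^2$. As $\omega\lesssim\|\delta\tilde z\|_*$, inequality (13) gives
$$\tfrac d{dt}\|\delta x\|^2\le-\mu\|\delta x\|^2+\kappa\|\delta\tilde z\|_*^2$$
for some $\kappa$ independent of $h$. With this $\kappa$, the metric $M$ is contracting with rate $\min\{\mu,1\}$.

Finally, $\|\delta\tilde z-\delta E\|_*\lesssim\|\delta y\|$ by Lemma 2. Moreover, $\|\delta y\|$ is at most both $\|\delta x\|+\|\delta E\|_*$ and $\frac32(\|\delta x\|+\|\delta\tilde z\|_*)$. Hence $\delta s^\top M\delta s\asymp\|\delta x\|^2+\|\delta E\|_*^2$. Since $\|J\|\lesssim1$, this gives
$$\|\delta s\|^2\lesssim\delta s^\top M\delta s\lesssim\|C_h\|^2\|\delta s\|^2. \qquad∎$$

For the lower bound we need a bump that two paths cannot cross, one from inside and one from outside, while keeping the same derivative.

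**Lemma 4.** There are radii $0<r_0<r_1<r_2<1$ and a smooth function $\psi_0$, supported in the open unit ball of $\mathbb R^n$, such that

- $\psi_0(y)=0$ for $\|y\|\le r_0$;
- $\partial_1\psi_0(y)\ge0$ for $\|y\|\le r_1$, and $\partial_1\psi_0(y)=1$ for $\|y\|=r_1$;
- $\partial_1\psi_0(y)\le1/4$ for $\|y\|\ge r_2$, and $\partial_1\psi_0(y)=-1$ for $\|y\|=r_2$.

*Proof.* Choose a smooth $b:\mathbb R\to[-1,1]$ supported in $[1,4]$, with $b\ge0$ on $[1,2]$, $b(2)=1$, $b(3)=-1$, and $b\le0$ on $[3,4]$. Choose a smooth, compactly supported $\theta$ with $\theta=1$ on $[-4,4]$ and $|\theta'|\le1/16$. The function
$$\hat\psi(y):=\theta(y_1)\int_0^{y_1}b\big(\|(\tau,y_2,\dots,y_n)\|\big)\,d\tau$$
is smooth, has compact support, and vanishes on the unit ball. Its derivative $\partial_1\hat\psi$ equals $b(\|y\|)$ for $\|y\|\le4$, and has absolute value at most $1/4$ elsewhere. Take $\psi_0(y):=\hat\psi(Ry)/R$ with $R$ large. ∎

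We place one copy of $\psi_0$ at each of a sequence of scales. Let $L:=\max\|\nabla\psi_0\|\ge1$ and $\varrho:=\min\{r_0/5,\,1/(16L)\}$. Choose a finite $\varrho$-net of the unit sphere. List all ordered pairs of its points periodically as $(a_j,\nu_j)$, $j\ge0$, with period $p$.

Put $R_j:=(16L)^{j-p}\|B_{\rm d}\|$. Let $\mathcal B_j$ be the ball with center $R_ja_j$ and radius $R_j/5$, and let $O_j$ be an orthogonal matrix with first row $\nu_j^\top$. Define
$$\psi(y):=\epsilon'\sum_{j\ge0}\Big(\frac{R_j}{5}\Big)^2\psi_0\Big(\frac{5\,O_j(y-R_ja_j)}{R_j}\Big),\qquad \epsilon':=\frac{\epsilon}{\max\|\nabla^2\psi_0\|}. \tag{17}$$
The balls are disjoint and locally finite. Hence $\psi$ is smooth, vanishes near the origin, and satisfies $\|\nabla^2\psi\|\le\epsilon$.

**Lemma 5.** Let $\psi$ be given by (17). For every $h$ and every unit vector $\nu\in\mathbb R^n$, there are a state $\hat x$ and a vector $e_0$ with $0<\|e_0\|\le1$ that have the following property. Consider the trajectories with initial conditions
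$$s^{(1)}(0)=[0;e_0],\qquad s^{(2)}(0)=[\hat x;U^*(\hat x)+e_0],\qquad s^{(3)}(0)=[\hat x;U^*(\hat x)].$$
Then $z^{(1)}(0)=z^{(2)}(0)=H_0e_0$. Furthermore, for every admissible $\eta$ there are times $t_1,t_2$ such that
$$\nu^\top\nabla\psi(y^{(1)}(t_1))\gtrsim\|C_h\|,\qquad \nu^\top d(t_2)\gtrsim\|C_h\|,$$
where $d:=\nabla\psi(y^{(1)})-\nabla\psi(y^{(2)})+\nabla\psi(y^{(3)})$. The implied constants do not depend on $\nu$.

*Proof.* Let $a$ be a leading unit left singular vector of $C_h$. Take the largest $j$ with
$$R_j\le\|C_h\|,\qquad\|a_j-a\|\le\varrho,\qquad\|\nu_j-\nu\|\le\varrho .$$
Such an index exists because $R_p=\|B_{\rm d}\|\le\|C_h\|$. Periodicity gives $R_j>(16L)^{-p}\|C_h\|$. Put $w:=R_ja$ and $\hat x:=-F^{-h}w/2$, and choose $e_0$ with $C_he_0=w$ and $\|e_0\|=R_j/\|C_h\|$.

The point $w$ is within $r_0R_j/5$ of the center of $\mathcal B_j$, and $\pm w/2$ lie in none of the balls. Thus $\nabla\psi$ vanishes at these three points. By (10), $U^*(\hat x)=J\hat x$. The three initial values of $y$ are $w$, $w/2$, and $-w/2$, and $z^{(1)}(0)=z^{(2)}(0)=H_0e_0$.

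The hierarchical structure now forces $z^{(1)}\equiv z^{(2)}$. Also $z^{(3)}\equiv0$. Apply (14) to the first two trajectories, and then to the third and the zero trajectory. This gives
$$\|y^{(1)}-y^{(2)}\|\le\tfrac34R_j,\qquad \|y^{(3)}\|\le\tfrac34R_j\qquad(t\ge0). \tag{18}$$

Since $z^{(1)}\to0$, comparison with the zero trajectory in (12) and (13) shows that $y^{(1)}\to0$. Let $t_1$ be the first time at which $y^{(1)}$ is at distance $r_1R_j/5$ from the center of $\mathcal B_j$. Let $t_2$ be the smaller of $t_1$ and the first time at which $y^{(2)}$ is at distance $r_2R_j/5$ from that center.

Measure gradients in units of $\epsilon'R_j/5$. By Lemma 4, the $j$th term of (17) contributes to $\nu_j^\top(\nabla\psi(y^{(1)})-\nabla\psi(y^{(2)}))$ at time $t_2$

- at least $1-1/4$, if $t_2=t_1$;
- at least $0-(-1)$, if $t_2<t_1$.

Replacing $\nu_j$ by $\nu$ loses at most $2\varrho L\le1/8$.

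At time $t_2$ we have $y^{(1)}\in\mathcal B_j$. By (18), $y^{(3)}\notin\mathcal B_j$, and none of the three points lies in a ball of larger index. Balls of smaller index contribute at most $1/16$ in norm at each of $y^{(2)}$ and $y^{(3)}$. Therefore $\nu^\top d(t_2)\ge3/4-1/8-1/8=1/2$ in these units. Similarly, $\nu^\top\nabla\psi(y^{(1)}(t_1))\ge15/16$. Since $\epsilon'R_j\asymp\|C_h\|$, the claim follows. ∎

*Proof of Theorem 2(ii).* For the trajectories of Lemma 5, the terms $\tilde z$ in (10) cancel:
$$E^{(1)}-(E^{(2)}-E^{(3)})=-Nd. \tag{19}$$

First let $\nu$ be a leading right singular vector of $N_0$. Then
$$\|N_0d(t_2)\|\ge\|N_0\|\,\nu^\top d(t_2)\gtrsim\|F^h\|\|C_h\| .$$
By (19), one of $\|\Pi_0E^{(1)}\|$ and $\|\Pi_0(E^{(2)}-E^{(3)})\|$ is at least of this order at time $t_2$. Each compares a trajectory of initial error $e_0$ with the optimal trajectory from the same state. Since $\Pi_0E=u+Gx$, we obtain $\mathrm O_{\rm plant}(\eta)\gtrsim\|F^h\|\|C_h\|$. An initial error in $u^0$ alone shows that $\mathrm O_{\rm plant}(\eta)\ge1$. These two bounds prove the first claim.

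Next let $\nu$ be a leading right singular vector of $N$. By (19), Lemma 2, and $\|J\|\lesssim1$, one of $\|s^{(1)}\|$ and $\|s^{(2)}-s^{(3)}\|$ is at least of order $\|C_h\|$ at time $t_2$. Both are at most $1$ initially. Inequality (1) gives $\operatorname{cond}M\gtrsim\|C_h\|^2$. ∎

*Proof of Corollary 1.* Here $\|C_h\|\|F^h\|\to\infty$, so this product has the same order as $\Theta_h$.

(i) Apply Lemma 5 with a leading right singular vector of $N_0$. The initial condition $[0;e_0]$ gives $z(0)=H_0e_0$ in both problems, so they share the path $z(t)$. By (10), their values of $u+Gx$ at time $t_1$ differ by $N_0\nabla\psi(y^{(1)}(t_1))$. This vector has norm $\gtrsim\Theta_h$.

(ii) Let $b$ and $\nu$ be leading left and right unit singular vectors of $BN_0$, and take the first trajectory of Lemma 5. Then $\tilde z=\exp(-ct)e_0$, and
$$b^\top(\dot x-A_{\rm c}x)=\exp(-ct)\,b^\top B\Pi_0e_0-\|BN_0\|\,\nu^\top\nabla\psi(y). \tag{20}$$
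By (5), $\|\dot x\|\lesssim\Theta_h\lesssim\|C_h\|$. Differentiating the second equation of (10) gives $\|\dot y\|\lesssim(1+c)\|C_h\|$. Hence $\nu^\top\nabla\psi(y)\gtrsim\|C_h\|$ throughout an interval $[t_1,t_1+\tau]$ with $\tau\asymp1/(1+c)$ and $\tau\le1$.

The first term on the right of (20) is at most $\|B\|$ in absolute value. For large $h$, integration over this interval therefore yields
$$(2+\|A_{\rm c}\|)\sup_t\|x(t)\|\gtrsim\tau\,\Theta_h. \qquad∎$$

**Remark 2.** With $Q=I$, as in the example of [2], the lower right block of $M$ is $\kappa H^2$. By (15) and the boundedness of the last diagonal block of $H$, this choice has $\operatorname{cond}M\gtrsim\|C_h\|^4$. Theorem 2 shows that a better $Q$ lowers the exponent to $2$, and that in the worst case no metric or virtual dynamics lowers it further. ◁

**Remark 3.** The growth in (16) enters only through $\|C_he(0)\|$, the initial error of the predicted terminal state. For bounded initial states, a plan generated by a fixed linear feedback that stabilizes the Euler model therefore gives a deviation that is bounded in $h$ under $\eta_c$. This agrees with the use of prestabilization in [9]. ◁

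## IV. EXPLICIT EXAMPLES

### A. Problem Setting

Take $\Delta t=0.5$ and
$$A=\operatorname{diag}(2,0),\qquad B=2I_2,\qquad W_x=\operatorname{diag}(4/5,\,1/90),\qquad W_u=I_2 .$$
Substitution into the Riccati equation gives
$$A_{\rm d}=\operatorname{diag}(2,1),\quad X=\operatorname{diag}(4,\,1/9),\quad G=\operatorname{diag}(1.6,\,0.1),\quad F=\operatorname{diag}(0.4,\,0.9).$$

### B. Weak Coupling of Two Channels

The two scalar channels have $\rho(A_{\rm d})\rho(F)=0.8$ and $0.9$. By Theorem 2(i), each channel alone has $\mathrm O_{\rm plant}(\eta_c)$ bounded in $h$, for every sufficiently small terminal perturbation.

For the two channels together,
$$\Theta_h=1+0.9^h\sqrt{(4^h-1)/3}\asymp1.8^h .$$
Thus a coupling through the terminal cost, with arbitrarily small Hessian, forces $\mathrm O_{\rm plant}(\eta)\gtrsim1.8^h$ for every admissible $\eta$.

### C. Cubic Virtual Dynamics

A contracting virtual dynamics can be much worse than $\eta_c$. Take the first channel alone with $\psi=0$, and use the componentwise law $\dot z^k=-0.2z^k-0.05(z^k)^3$ from [2].

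For $x(0)=0$ and $U(0)=(1,0,\dots,0)$, differentiation of $V$ gives
$$z^k(0)=2^{-k}\Big(Z-\tfrac4{15}4^k\Big)+\mathbf 1_{k=0},\qquad Z:=\tfrac{16}{15}4^h,\qquad 0\le k<h .$$
All components remain positive, with
$$z^k(t)^{-2}=\exp(0.4t)\,z^k(0)^{-2}+\tfrac14\big(\exp(0.4t)-1\big).$$
By (11),
$$u+1.6x=\frac15\Big(z^0-1.6\sum_{k=1}^{h-1}0.4^{k-1}z^k\Big)\le\frac15\big(z^0-1.6z^1\big).$$
At $t=150/Z^2$, we have $z^0/Z\to1/4$ and $z^1/Z\to1/\sqrt{19}$ as $h\to\infty$. Hence $u+1.6x\le-0.02\cdot4^h$ at that time for all large $h$. On this scalar linear-quadratic problem, $\mathrm O_{\rm plant}$ grows at least like $4^h$ under the cubic law and is bounded under $\eta_c$.

## V. CONCLUSION

We have quantified the transient cost of the hierarchical structure of the continuation method. Under a condition bound $\chi$ on the Hessian, the worst-case overshoot on compact sets that no virtual dynamics can avoid is exactly $\Gamma(\chi)$. For the perturbed linear-quadratic problems of Assumption 2, the worst-case global overshoot of the state and input has order $\Theta_h$, and the best condition number of a contraction metric has order $\|C_h\|^2$. In these worst-case senses, linear virtual dynamics and the metric of [2] with a suitable $Q$ cannot be improved. The exact dependence on the horizon for nonlinear plants and nonquadratic stage costs remains open.
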